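\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\h}[1]{\mathbf{#1}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\cD}{\mathcal D}
\newcommand{\cM}{\mathcal M}
\newcommand{\cS}{\mathcal S}
\DeclareMathOperator{\prox}{prox}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator*{\argmin}{arg\,min}

\title{Convergence of the $L_1/L_2$ ADMM for limited-angle CT\\ with a fixed number of inner iterations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In this paper, we analyze the nested alternating direction method of multipliers (ADMM) for $L_1/L_2$ on the gradient in limited-angle computed tomography (CT). Its known guarantees require the inner problems to be solved exactly or with summable errors, and they assume bounds on the iterates. Implementations take a fixed number of inner steps, a case that was left open. We prove that, for every fixed number of warm-started inner steps and with equal inner and outer penalties on the gradient, the entire sequence converges to an exact critical point. The penalties must be sufficiently large and the initial objective value must lie below an explicit level, but nothing is assumed about the iterates. The result covers the unconstrained, box-constrained, and equality-constrained models. Two examples show that the level cannot be raised in general.
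\end{abstract}

\section{Introduction}

In limited-angle CT, an image $u$ is to be recovered from data $f\approx Au$ collected over an incomplete range of directions. Such data do not determine the image, so a regularization is needed. The standard choice is total variation \cite{ROF}, the $L_1$ norm of the gradient. Rahimi et al.\ \cite{RWDL} proposed the scale-invariant ratio $\|\nabla u\|_1/\|\nabla u\|_2$ instead, and Wang, Tao, Nagy, and Lou \cite{WTNL} showed that it performs very well for narrow scanning ranges.

The algorithm of \cite{WTNL} has two loops. An outer ADMM splits off the denominator, and an inner ADMM treats the remaining convex problem. The main theorem there gives a \emph{subsequence} convergent to a critical point, assuming that the inner problems are solved exactly, the iterates are bounded, and the denominators stay away from zero. Summable errors are also allowed. The experiments, however, use five inner iterations, with equal penalties on the gradient in the two loops. The remark closing Section 4 of \cite{WTNL} leaves convergence with a fixed number of inner iterations open. A later paper \cite{WTCNL} treats an equality-constrained model and obtains convergence of the entire sequence under a stronger assumption. It still uses exact inner solutions and assumes a lower bound on the denominators.

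Several other works are related. Bo\c t, Li, and Tao \cite{BLT} and Tao \cite{Tao} studied smoothing-based full splitting for a different CT model, whose data term is in the numerator. Han, Tao, and Xia \cite{HTX} treated that model using exact proximal steps on the nonsmooth part of the numerator. Lin et al.\ \cite{LYCM} recently proved that two-block ADMM with a large fixed penalty converges on nonconvex composite problems without surjectivity of the linear operator, assuming subtransversality and bounded sublevel sets. Their schemes update each block once per iteration and have no inner loop. For convex problems, Chen and Loris \cite{CL} proved convergence of a nested primal-dual method with a fixed number of warm-started inner steps. Their method passes the \emph{average} of the inner iterates to the outer loop, whereas the algorithm of \cite{WTNL} passes the \emph{last} one. To our knowledge, no existing result covers it.

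We make three contributions.
\begin{enumerate}
\item We prove a Fej\'er-type inequality for the last inner iterate, valid for every number $J$ of inner steps (Lemma~\ref{lem:fejer}).
\item For every fixed $J\ge1$ and suitable large penalties, we prove that the entire sequence converges to a critical point, unless it tends to infinity or the denominator becomes small (Theorem~\ref{thm:main}).
\item We exclude both exceptions by a condition on the initial objective value (Theorems~\ref{thm:uncon} and \ref{thm:box}).
\end{enumerate}
Our merit function builds on two known ideas: the Moreau envelope as a potential \cite{DD}, and a proximal potential combined with a polyhedral dual error bound \cite{ZL}. Here the proximal problem appears only in the analysis, and the algorithm is unchanged. The final step is the usual Kurdyka--\L ojasiewicz (KL) argument \cite{ABRS}.

Section~\ref{sec:pre} fixes the notation, and Section~\ref{sec:alg} describes the algorithm. Convergence is established in Section~\ref{sec:conv}, followed by examples in Section~\ref{sec:ex} and conclusions in Section~\ref{sec:end}. The lemmas of Section~\ref{sec:conv} are proved in the Appendix.

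\section{Preliminaries}\label{sec:pre}

Images belong to $\mathbb R^{m\times n}$, and $\nabla$ is the forward difference gradient with periodic or Neumann boundary conditions. Its null space $\mathcal N(\nabla)$ consists of the constant images, and $\|\nabla\|^2\le8$. We write $\|\cdot\|$ for the Euclidean or operator norm, $\|\cdot\|_1$ for the sum of absolute values of all entries, $\Pi_Q$ for the indicator function of a set $Q$, and $\partial$ for the limiting subdifferential.

\subsection{$L_1/L_2$ on the gradient}
Let $R(\h p)=\|\h p\|_1/\|\h p\|$ and $R(\h 0)=1$. We minimize the lower semicontinuous function
\begin{equation}\label{eq:F}
F(u)=R(\nabla u)+\frac\lambda2\|Au-f\|^2+\Pi_Q(Bu)
\end{equation}
in three settings:
\begin{itemize}
\item $L_1/L_2$-uncon \cite{WTNL}: $\lambda>0$ and the last term is absent;
\item $L_1/L_2$-box \cite{WTNL}: $\lambda>0$, $B=I$, and $Q=[l_1,l_2]^{mn}$;
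\item $L_1/L_2$-con \cite{WTCNL}: $\lambda=0$, $Bu=(u,Au)$, and $Q=[l_1,l_2]^{mn}\times\{f\}$.
\end{itemize}
For nonzero arguments, define
\[
\mu(\h h)=\frac1{\|\h h\|},\qquad \psi(\h p,\h h)=-\frac{\|\h p\|_1}{\|\h h\|^3}\,\h h,\qquad w(\h p)=\psi(\h p,\h p).
\]
The function $R-\mu(\h p)\|\cdot\|_1$ is strictly differentiable at $\h p\neq\h0$, with gradient $w(\h p)$. Hence, at a feasible nonconstant image,
\begin{equation}\label{eq:dF}
\partial F(u)=\nabla^T\big(\mu(\nabla u)\,\partial\|\cdot\|_1(\nabla u)+w(\nabla u)\big)+\lambda A^T(Au-f)+B^T\partial\Pi_Q(Bu).
\end{equation}
The functions $R,\mu,w$ are locally Lipschitz and positively homogeneous of degree $0$ or $-1$. They are therefore bounded and Lipschitz on $\{\|\h p\|\ge\epsilon\}$ for each $\epsilon>0$. Since the Jacobian of $\h h/\|\h h\|^3$ has norm $2/\|\h h\|^3$, we also have
\begin{equation}\label{eq:psi}
\|\psi(\h p,\h h)-w(\h p)\|\le\frac{16\sqrt{2mn}}{\|\h p\|^2}\|\h h-\h p\|\qquad\text{if }\|\h h-\h p\|\le\tfrac12\|\h p\|.
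\end{equation}

\subsection{Two known results}

\begin{lemma}[Mangasarian and Shiau \cite{MS}]\label{lem:MS}
Consider linear programs with a fixed cost vector and fixed equality and inequality constraint matrices. There is a constant $H_0$ such that, if the programs with right-hand sides $t$ and $t'$ are both solvable, then each solution of the first is within $H_0\|t-t'\|$ of a solution of the second.
\end{lemma}

As $F$ is lower semicontinuous and semialgebraic, it has the KL property in the following form.

\begin{lemma}[\cite{ABRS,BDL}]\label{lem:KL}
If $\partial F(u^*)\ne\emptyset$, there are $\vartheta\in[\frac12,1)$ and $\varrho,C>0$ such that
\[
(F(u)-F(u^*))^\vartheta\le C\dist(0,\partial F(u))
\]
whenever $\|u-u^*\|\le\varrho$ and $0<F(u)-F(u^*)<\varrho$.
\end{lemma}

\section{The nested ADMM}\label{sec:alg}

\subsection{The algorithm}
Fix an integer $J\ge1$. As in the experiments of \cite{WTNL}, the two penalties on the gradient are equal, $\rho_1=\rho_2=\rho$. The penalty on the constraint is $\beta=\sigma\rho$. For $L_1/L_2$-uncon, we set $\sigma=0$ and omit the variables $v,e$.

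Given a feasible nonconstant image $u^0$, initialize $\h h^0=\h d=\nabla u^0$ and $v=Bu^0$, with all multipliers zero. The $k$-th outer iteration performs the following updates $J$ times:
\begin{equation}\label{eq:inner}
\left\{\begin{aligned}
u&\leftarrow\argmin_u\ \lambda\|Au-f\|^2+\rho\|\nabla u-\h h^k+\h b_2^k\|^2\\
&\hspace{7em}+\rho\|\nabla u-\h d+\h b_1\|^2+\beta\|Bu-v+e\|^2,\\
\h d&\leftarrow\mathbf{shrink}\big(\nabla u+\h b_1,\ 1/(\rho\|\h h^k\|)\big),\qquad v\leftarrow\operatorname{proj}_Q(Bu+e),\\
\h b_1&\leftarrow\h b_1+\nabla u-\h d,\qquad e\leftarrow e+Bu-v,
\end{aligned}\right.
\end{equation}
where $\mathbf{shrink}$ is soft thresholding. The last $u$ is taken as $u^{k+1}$, and then
\begin{equation}\label{eq:outer}
\left\{\begin{aligned}
\h h^{k+1}&\in\argmin_{\h h}\ \frac{\|\nabla u^{k+1}\|_1}{\|\h h\|}+\frac\rho2\|\h h-\nabla u^{k+1}-\h b_2^k\|^2,\\
\h b_2^{k+1}&=\h b_2^k+\nabla u^{k+1}-\h h^{k+1}.
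\end{aligned}\right.
\end{equation}
The variables $\h d,v,\h b_1,e$ are carried over to the next outer iteration. These are the iterations of \cite{WTNL} with $\mathrm{jMax}=J$, and those of \cite{WTCNL} with one penalty for both constraints.

Suppose $\nabla u^{k+1}\ne\h0$. If $\nabla u^{k+1}+\h b_2^k\neq\h0$, the minimizer in \eqref{eq:outer} is a multiple of this vector by a factor at least one. Together with the optimality condition, this gives
\begin{equation}\label{eq:h}
\|\h h^{k+1}\|\ge\|\nabla u^{k+1}+\h b_2^k\|,\qquad \rho\,\h b_2^{k+1}=\psi(\nabla u^{k+1},\h h^{k+1}).
\end{equation}

\subsection{A common form for the three models}
Let $Ku=(\nabla u,\sqrt\sigma Bu)$, with the second block absent for $L_1/L_2$-uncon. Let $V$ be the range of $K$, $P$ the orthogonal projection onto $V$, and $P^\perp=I-P$. Let $E$ extract the first block, and let $\Gamma=PE^TE$, acting on $V$. Then $0\preceq\Gamma\preceq I$, and
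\begin{equation}\label{eq:Gamma}
\Gamma=I\ \text{ for $L_1/L_2$-uncon},\qquad \|\Gamma\|\le8/\sigma\ \text{ for the other two models}.
\end{equation}
For $x\in V$, let $u(x)$ minimize $\|Au-f\|$ subject to $Ku=x$. It is unique and affine in $x$, where for $L_1/L_2$-uncon we use Assumption A1 below. Put
\begin{gather*}
q(x)=\tfrac\lambda2\|Au(x)-f\|^2,\qquad \Phi(x)=F(u(x)),\qquad \gamma(x)=q'(x)+PE^Tw(Ex),\\
G_\mu(\h d,\sqrt\sigma v)=\mu\|\h d\|_1+\Pi_Q(v),
\end{gather*}
where $q'$ is the gradient in $V$. As in \eqref{eq:dF},
\begin{equation}\label{eq:dPhi}
\partial\Phi(x)=\gamma(x)+P\,\partial G_{\mu(Ex)}(x)\qquad\text{if }Ex\ne\h0.
\end{equation}
In the variables $x=Ku$, $d=(\h d,\sqrt\sigma v)$, $y=(\h b_1,\sqrt\sigma e)$, and $z=d+y$, the updates \eqref{eq:inner} read
\begin{equation}\label{eq:red}
\begin{aligned}
(I+\Gamma)x_{j+1}&=P(d_j-y_j)+PE^T(\h h^k-\h b_2^k)-q'(x_{j+1})/\rho,\\
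z_{j+1}&=x_{j+1}+y_j,\qquad d_{j+1}=\prox_{G_{\mu(\h h^k)}/\rho}(z_{j+1}).
\end{aligned}
\end{equation}
Subscripts count inner steps, and $x^k,d^k,y^k,z^k$ are the values at the start of the $k$-th outer iteration. Note that $u^k=u(x^k)$ for $k\ge1$.

\section{Convergence analysis}\label{sec:conv}

The analysis in \cite{WTNL} rests on three assumptions:
\begin{enumerate}
\item[A1:] $\mathcal N(\nabla)\cap\mathcal N(A)=\{0\}$.
\item[A2:] The sequence $\{u^k\}$ is bounded.
\item[A3:] $\|\h h^k\|\ge\epsilon$ for all $k\ge0$.
\end{enumerate}
We assume A1 for $L_1/L_2$-uncon throughout. We never assume A2. Assumption A3 appears in Theorem~\ref{thm:main} and is removed afterwards. All thresholds for the penalties are fixed independently of the trajectory.

We compare one outer iteration with a scheme whose coefficients are frozen. Given a proper closed convex function $g$, a vector $\zeta\in V$, and a state $(x_0,z_0)$ with $x_0\in V$, the \emph{frozen scheme} is
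\begin{equation}\label{eq:frozen}
\begin{gathered}
d_j=\prox_g(z_j),\qquad y_j=z_j-d_j,\\
(I+\Gamma)x_{j+1}=P(d_j-y_j)+\Gamma x_0-\zeta,\qquad z_{j+1}=x_{j+1}+y_j.
\end{gathered}
\end{equation}
Its residuals are $r_j=P(z_j-x_j)+\zeta$ and $\pi_j=x_j-d_j$, and we put
\[
\cD^2=\|r_0\|^2+\|\pi_0\|^2+\sum_{j=0}^{J-1}\big(\|x_{j+1}-x_j\|^2+\|z_{j+1}-z_j\|^2\big).
\]

\begin{lemma}[last-iterate inequality]\label{lem:fejer}
There is $\kappa_0>0$, depending only on $J$, for which the following holds. Suppose that either $\Gamma=I$, in which case we set $\kappa=0$, or $\kappa:=\|\Gamma\|\le\kappa_0$. In each case there are positive constants $\omega,a_1,a_2,a_3,\nu,\delta,C_0$, depending only on $J$, such that for all $\hat x\in V$ and $\hat y\in\partial g(\hat x)$,
\begin{equation}\label{eq:fejer}
W_J\le W_0-\nu\ip\xi U-\delta\cD^2+C_0\|\xi\|^2+C_0\kappa^2\|U\|^2,
\end{equation}
where $\xi=\zeta+P\hat y$, $U=x_0+\omega r_0-\hat x$, and
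\[
W_j=\tfrac12\|x_j+\omega r_j-\hat x\|^2+a_1\|r_j\|^2+a_2\|\pi_j\|^2+a_3\|P^\perp(z_j-\hat y)\|^2.
\]
\end{lemma}

Since $K$ is not surjective, the multipliers need not be unique. The next lemma controls them.

\begin{lemma}[multiplier error bound]\label{lem:eb}
Let $\sigma=0$ for $L_1/L_2$-uncon and $\sigma\ge1$ otherwise. There are $\delta_0>0$ and $H\ge1$ with the following property. If $\mu,\mu'>0$, $y\in\partial G_\mu(d)$ with $\dist(d,V)<\delta_0$, and $y'\in\partial G_{\mu'}(x')$ with $x'\in V$, then some $y''\in\partial G_{\mu'}(x')$ satisfies
\[
Py''=Py',\qquad\|y''-y\|\le H\big(\|P(y-y')\|+|\mu-\mu'|\big).
\]
Moreover, $H^2/(1+\sigma)$ is bounded by a constant depending only on $\nabla,B,Q$.
\end{lemma}

We now define the merit function, which involves a constant $T\ge1$. For $k\ge1$, let
\begin{gather*}
r^k=P(z^k-x^k)+\gamma(x^k)/\rho,\qquad\pi^k=x^k-d^k,\qquad\bar x^k=x^k+\omega r^k,\\
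\hat x^k\in\argmin_{x\in V}\ \Phi(x)+\frac\rho{2T}\|x-\bar x^k\|^2,\qquad\xi^k=\frac{\bar x^k-\hat x^k}T,\qquad\hat u^k=u(\hat x^k).
\end{gather*}
Write $\hat\mu_k=\mu(E\hat x^k)$. By \eqref{eq:dPhi} and the optimality of $\hat x^k$, the polyhedron
\[
\cS^k=\{y:\ \rho y\in\partial G_{\hat\mu_k}(\hat x^k),\ \ Py+\gamma(\hat x^k)/\rho=\xi^k\}
\]
is nonempty. Let $\hat y^k$ minimize $\|P^\perp(z^k-y)\|$ over $y\in\cS^k$, and set
\begin{align*}
s_k&=\rho^{1/4}\|\h h^k-Ex^k\|+\rho^{-3/4}|\mu(\h h^{k-1})-\mu(Ex^k)|,\\
\eta_k^2&=\tfrac12\|\bar x^k-\hat x^k\|^2+a_1\|r^k\|^2+a_2\|\pi^k\|^2+a_3\|P^\perp(z^k-\hat y^k)\|^2+s_k^2,\\
\cM_k&=F(\hat u^k)+\frac\rho T\,\eta_k^2.
\end{align*}
These quantities are defined when $Ex^k\ne\h0$ and $E\hat x^k\ne\h0$.

\begin{lemma}[subgradient bound]\label{lem:sub}
Let $\rho\ge1$. There is $C$, independent of $\rho$, $k$, and $u^0$, such that whenever $\cM_k$ is defined,
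\[
\|x^k-\hat x^k\|+\|u^k-\hat u^k\|+\|\h h^k-\nabla u^k\|\le C\eta_k,\qquad\dist(0,\partial F(\hat u^k))\le C\rho\,\eta_k.
\]
\end{lemma}

\begin{lemma}[sufficient descent]\label{lem:desc}
There is $\sigma_0\ge1$, depending only on $J,\nabla,B,Q$, with the following property. Fix $\ell,\epsilon>0$. Fix $\sigma=0$ for $L_1/L_2$-uncon and any $\sigma\ge\sigma_0$ otherwise. Then there are positive constants $T,c,C,\rho_0$ such that, for all $\rho\ge\rho_0$:
\begin{enumerate}
\item[(a)] If $F(u^0)\le\ell$ and $\|\h h^0\|\ge\epsilon$, then $\cM_1$ is defined, $\cM_1\le F(u^0)+C\rho^{-1/2}\le\ell+1$, and $\|\hat x^1-x^0\|\le C/\rho$.
\item[(b)] If $k\ge1$, $\cM_k\le\ell+1$, and $\|\h h^k\|\ge\epsilon$, then $\cM_{k+1}$ is defined and
\begin{gather}
\cM_{k+1}\le\cM_k-c\rho\,\eta_k^2,\label{eq:desc}\\
\|x^{k+1}-x^k\|+\|z^{k+1}-z^k\|+\|\hat x^{k+1}-\hat x^k\|\le C\eta_k.\label{eq:steps}
\end{gather}
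\end{enumerate}
\end{lemma}

\begin{theorem}[global convergence for every $J$]\label{thm:main}
Let $J\ge1$ and $\ell,\epsilon>0$, and take $\sigma$ and $\rho\ge\rho_0$ as in Lemma~\ref{lem:desc}. If $F(u^0)\le\ell$ and A3 holds, then exactly one of the following occurs for \eqref{eq:inner}--\eqref{eq:outer}.
\begin{enumerate}
\item[(i)] $\|u^k\|\to\infty$.
\item[(ii)] $\sum_k\|u^{k+1}-u^k\|<\infty$, all primal and dual variables converge, and $u^*=\lim u^k$ is nonconstant with $0\in\partial F(u^*)$.
\end{enumerate}
In case (ii), let $\vartheta$ be a KL exponent at $u^*$. Then $u^k$ converges R-linearly if $\vartheta=\frac12$, and $\|u^k-u^*\|=O(k^{-(1-\vartheta)/(2\vartheta-1)})$ if $\vartheta>\frac12$.
\end{theorem}

\begin{proof}
In this proof, constants may depend on $\rho$ and on the trajectory. By Lemma~\ref{lem:desc} and induction, \eqref{eq:desc} and \eqref{eq:steps} hold for all $k\ge1$. As $\cM_k\ge0$, we have $\eta_k\to0$.

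Suppose that (i) fails. Then $\{u^k\}$ has a cluster point $u^*$. By Lemma~\ref{lem:sub}, it is also a cluster point of the feasible sequence $\{\hat u^k\}$, and $\|\nabla u^*\|\ge\epsilon$. Thus $F$ is finite at $u^*$ and continuous there relative to its domain. It follows that $\Theta_k:=\cM_k-F(u^*)$ decreases to zero, and Lemma~\ref{lem:sub} gives $0\in\partial F(u^*)$.

If $k$ is large and $\|\hat u^k-u^*\|\le\varrho$, then Lemmas~\ref{lem:KL} and \ref{lem:sub} yield
\begin{equation}\label{eq:KLM}
\Theta_k^\vartheta\le\big(F(\hat u^k)-F(u^*)\big)_+^\vartheta+C\eta_k^{2\vartheta}\le C\eta_k.
\end{equation}
By concavity, $\Theta_k^{1-\vartheta}-\Theta_{k+1}^{1-\vartheta}\ge(1-\vartheta)\Theta_k^{-\vartheta}(\Theta_k-\Theta_{k+1})$ when $\Theta_k>0$. Hence \eqref{eq:desc} and \eqref{eq:KLM} imply
\begin{equation}\label{eq:len}
\eta_k\le C\big(\Theta_k^{1-\vartheta}-\Theta_{k+1}^{1-\vartheta}\big).
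\end{equation}
This also holds when $\Theta_k=0$, since then $\eta_k=0$.

Start from an index at which both $\|\hat u^k-u^*\|$ and $\Theta_k$ are sufficiently small. Summing \eqref{eq:len} and using \eqref{eq:steps}, we see by induction that $\hat u^k$ never leaves the ball of radius $\varrho$ about $u^*$. Consequently, $\sum_{i\ge k}\eta_i\le C\Theta_k^{1-\vartheta}$ for large $k$. By \eqref{eq:steps}, the sequences $x^k$, $u^k$, and $z^k$ have finite length. Then $d^k=x^k-\pi^k$ and $y^k=z^k-d^k$ converge, $\h h^k\to\nabla u^*$, and $\h b_2^k$ converges by \eqref{eq:h}.

Finally, \eqref{eq:desc} and \eqref{eq:KLM} give $\Theta_{k+1}\le\Theta_k-c\,\Theta_k^{2\vartheta}$. So $\Theta_k$ decays geometrically if $\vartheta=\frac12$, and $\Theta_k=O(k^{-1/(2\vartheta-1)})$ otherwise. The rates follow from $\|u^k-u^*\|\le C\Theta_k^{1-\vartheta}$.
\end{proof}

To remove the assumptions on the iterates, we introduce two levels:
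\[
F_0=\min_{\nabla u=0}F(u),\qquad F_\infty=\min_{0\ne v\in\mathcal N(A)}R(\nabla v)+\frac\lambda2\min_u\|Au-f\|^2,
\]
with $\min\emptyset=+\infty$. Computing $F_0$ is a one-dimensional problem. The level $F_\infty$ is modeled on the null space condition of \cite{ZYP} for the existence of $L_1/L_2$ minimizers.

\begin{theorem}[convergence of $L_1/L_2$-uncon]\label{thm:uncon}
Assume A1, and let $J\ge1$ and $\ell<F_0$. There is $\rho_0$ such that, for every $\rho\ge\rho_0$ and every $u^0$ with $F(u^0)\le\ell$, the algorithm is well defined, A3 holds for some $\epsilon>0$, and either (i) or (ii) of Theorem~\ref{thm:main} occurs. If also $\ell<F_\infty$, then (ii) occurs.
\end{theorem}

\begin{proof}
Choose $\ell'$ with $\ell<\ell'<\min\{F_0,\ell+1\}$, and with $\ell'<F_\infty$ if $\ell<F_\infty$. There is $\epsilon>0$ such that $\|\nabla u\|\ge2\epsilon$ on $\{F\le\ell'\}$. Otherwise, this set would contain a sequence with gradients tending to zero. That sequence is bounded by A1, and a cluster point is a constant image with $F\le\ell'<F_0$, which is impossible.

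Apply Lemma~\ref{lem:desc} with this $\epsilon$. For large $\rho$, we have $\cM_1\le\ell'$. If $\cM_k\le\ell'$, then $\|\nabla\hat u^k\|\ge2\epsilon$ and $\eta_k^2\le T\ell'/\rho$. Lemma~\ref{lem:sub} gives $\|\h h^k\|\ge2\epsilon-C\rho^{-1/2}\ge\epsilon$, and so $\cM_{k+1}\le\ell'$. By induction, A3 holds and Theorem~\ref{thm:main} applies.

If (i) occurs, then $\|\hat u^k\|\to\infty$ while $A\hat u^k$ is bounded. A subsequence of $\hat u^k/\|\hat u^k\|$ tends to a unit vector $v\in\mathcal N(A)$, and $\nabla v\ne\h0$ by A1. Along this subsequence $R(\nabla\hat u^k)\to R(\nabla v)$, so $F_\infty\le\ell'$. This proves the last assertion.
\end{proof}

\begin{theorem}[convergence of $L_1/L_2$-box and $L_1/L_2$-con]\label{thm:box}
Let $J\ge1$, $\sigma\ge\sigma_0$, and $\ell<F_0$. There is $\rho_0$ such that (ii) of Theorem~\ref{thm:main} holds for every $\rho\ge\rho_0$, with $\beta=\sigma\rho$, and every $u^0$ with $F(u^0)\le\ell$.
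\end{theorem}

\begin{proof}
The feasible set is compact. This replaces A1 in the choice of $\epsilon$ above, and the same induction gives A3. Case (i) is impossible because $\hat u^k$ is feasible and $u^k-\hat u^k\to0$.
\end{proof}

\begin{remark}
For $L_1/L_2$-con, if no constant image is feasible, then $F_0=+\infty$ and every feasible initial image is covered. For all three models, summing \eqref{eq:desc} and using Lemma~\ref{lem:sub} gives $\min_{1\le k\le N}\dist(0,\partial F(\hat u^k))\le C\sqrt{\rho/N}$, even in case (i). These $N$ outer iterations cost $JN$ inner steps.
\end{remark}

\section{Examples}\label{sec:ex}

We show that neither level in Theorem~\ref{thm:uncon} can be raised in general. Both examples use Neumann boundary conditions and allow any $J$.

\subsection{Small denominators}
Take $1\times2$ images, $A=I$, and $f=0$. Then $F(u)=1+\frac\lambda2\|u\|^2$ has bounded sublevel sets and no nonconstant critical point. Both cases of Theorem~\ref{thm:main} are therefore impossible. For every nonconstant $u^0$ and every $\epsilon>0$, A3 fails for all large $\rho$, although $F(u^0)$ can be arbitrarily close to $F_0=1$.

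\subsection{Unbounded iterates}
Take $1\times3$ images and write $p_1=u_2-u_1$ and $p_2=u_3-u_2$. With $Au=(u_1,p_1)$, $f=(0,1)$, and $\lambda=2$,
\[
F(u)=R(p_1,p_2)+u_1^2+(p_1-1)^2,\qquad F_0=2,\qquad F_\infty=1.
\]
Let $u^0=(0,1,1+t)$ with $t\ge10$. Then $F(u^0)\le1.1$, and $F(u^0)\to F_\infty$ as $t\to\infty$.

On $\{F\le1.2\}$ we have $p_1>\frac12$ and $R\le1.2$, whereas $R=\sqrt2$ when $p_1=p_2>0$. So the parts of this set with $p_2>p_1$ and with $p_2<p_1$ are a positive distance apart. By Lemma~\ref{lem:desc}, for large $\rho$ the points $\hat u^k$ remain in this set, start near $u^0$, and move by $O(\rho^{-1/2})$ per step. They therefore stay in the first part. There $\partial F/\partial p_2=p_1(p_1-p_2)/(p_1^2+p_2^2)^{3/2}<0$, so (ii) is impossible. Thus $\|u^k\|\to\infty$ for all large $\rho$.

\section{Conclusions and future works}\label{sec:end}

We proved that the nested ADMM for $L_1/L_2$ on the gradient converges with any fixed number of inner iterations, under conditions on the data, the initial image, and the penalties alone.

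The result has limits. Our thresholds depend on $J$ and on a polyhedral error bound constant, and we do not claim that they cover the numerical values used in \cite{WTNL}. The linear system in \eqref{eq:inner} is solved exactly, and the zero initial image is not covered. For the constrained models, we require $\beta/\rho\ge\sigma_0$. Whether this last condition is necessary remains open.

\appendix
\section{Proofs}

\subsection{Proof of Lemma~\ref{lem:fejer}}
In this proof, implied constants depend only on $J$. Put
\[
X_j=x_j-\hat x,\quad D_j=d_j-\hat x,\quad Y_j=y_j-\hat y,\quad Z_j=D_j+Y_j,\quad\Delta_j=z_{j+1}-z_j=X_{j+1}-D_j.
\]
Then $Z_{j+1}=X_{j+1}+Y_j$ and
\begin{equation}\label{eq:shift}
PY_j=PD_j-X_{j+1}-\xi-\Gamma(X_{j+1}-X_0),\qquad p_j:=PZ_j=X_j+r_j-\xi.
\end{equation}
Also $P^\perp Z_j=P^\perp(z_j-\hat y)$. Expanding $\|X_{j+1}+Y_j\|^2$ with \eqref{eq:shift} gives the familiar Douglas--Rachford identity (cf.\ \cite{LM})
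\begin{equation}\label{eq:DR}
\tfrac12\|Z_{j+1}\|^2-\tfrac12\|Z_j\|^2=-\tfrac12\|\Delta_j\|^2-\ip{Y_j}{D_j}-\ip{X_{j+1}}{\xi+\Gamma(X_{j+1}-X_0)}.
\end{equation}
The convex function $\hat g(D)=g(\hat x+D)-g(\hat x)-\ip{\hat y}D$ is nonnegative and vanishes at $0$, and $Y_j\in\partial\hat g(D_j)$. Hence its conjugate satisfies
\begin{equation}\label{eq:chi}
0\le\chi_j:=\hat g^*(Y_j)\le\ip{Y_j}{D_j}.
\end{equation}
As $\prox_g$ is nonexpansive, $\|r_j\|+\|\pi_j\|=O(\cD)$ for $j\le J$. It thus suffices to prove \eqref{eq:fejer} with $a_1,a_2\ge0$, because a zero coefficient can then be made positive at the price of halving $\delta$.

\medskip\noindent\emph{Case 1: $\Gamma=I$.}
Let $X_c=X_0-\xi$, $N_j=X_{j+1}-X_c$, $\tau=2^{-J}$, and $t=-r_0/2=(X_c-p_0)/2$. By \eqref{eq:shift},
\[
p_{j+1}=X_{j+1}+PY_j=\tfrac12(X_c+p_j).
\]
This recursion does not involve $g$, which is the benefit of equal penalties. It yields
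\begin{equation}\label{eq:geo}
P\Delta_j=2^{-j}t,\qquad X_c-p_J=2\tau t,\qquad r_J=\xi-N_{J-1}-2\tau t.
\end{equation}
Define $\Psi_j=\chi_{j-1}+\frac12\|X_j\|^2$ for $1\le j\le J$. From \eqref{eq:DR} and \eqref{eq:chi},
\begin{equation}\label{eq:one}
\tfrac12\|Z_{j+1}\|^2-\tfrac12\|Z_j\|^2\le\tfrac12\|X_c\|^2-\Psi_{j+1}-\tfrac12\|N_j\|^2-\tfrac12\|\Delta_j\|^2.
\end{equation}
The point $Y_j$ minimizes $\hat g^*(Y)+\frac12\|Z_j-Y\|^2$. For $j\ge1$, comparison with $Y_{j-1}$ shows that $\chi_j+\frac12\|D_j\|^2\le\Psi_j$. Therefore,
\begin{equation}\label{eq:two}
\Psi_{j+1}-\Psi_j\le\tfrac12\|X_{j+1}\|^2-\tfrac12\|D_j\|^2=2^{-j}\ip{X_{j+1}}t-\tfrac12\|\Delta_j\|^2.
\end{equation}
We add $j$ times \eqref{eq:two} to \eqref{eq:one}, as in the analysis of the proximal gradient method \cite{BT}, and sum over $0\le j<J$. Since $\Psi_J\ge\frac12\|X_J\|^2$, we obtain
\begin{multline}\label{eq:sum}
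\tfrac12\big(\|Z_J\|^2-\|Z_0\|^2\big)+\tfrac J2\big(\|X_J\|^2-\|X_c\|^2\big)\\
\le m_J\ip{X_c}t+\sum_{j=0}^{J-1}\Big(j2^{-j}\ip{N_j}t-\tfrac12\|N_j\|^2-\tfrac{j+1}2\|\Delta_j\|^2\Big),
\end{multline}
where $m_J=\sum_{j<J}j2^{-j}=2-2(J+1)\tau$. Let $\theta=m_J/(2-2\tau)=1-J/(2^J-1)\in[0,1)$. By \eqref{eq:geo},
\[
m_J\ip{X_c}t=\theta\ip{X_c}{p_J-p_0}=\tfrac\theta2\big(\|p_J\|^2-\|p_0\|^2\big)+m_J(1+\tau)\|t\|^2.
\]
For $\alpha\in(0,2)$, set
\[
\widehat W_j=\tfrac{1-\theta}2\|p_j\|^2+\tfrac J2\|X_j\|^2+\tfrac12\|P^\perp Z_j\|^2+\tfrac\alpha4\|r_j\|^2.
\]
Inserting the last identity and \eqref{eq:geo} into \eqref{eq:sum} gives
\begin{equation}\label{eq:What}
\widehat W_J-\widehat W_0+J\ip\xi{X_0}\le\Omega-\tfrac12\sum_{j<J}\|P^\perp\Delta_j\|^2+O\big(\|\xi\|\cD+\|\xi\|^2\big),
\end{equation}
where
\begin{align*}
\Omega={}&\Big(m_J(1+\tau)-\tfrac12\sum_{j<J}(j+1)4^{-j}-\alpha\Big)\|t\|^2\\
&+\sum_{j<J}\Big(j2^{-j}\ip{N_j}t-\tfrac12\|N_j\|^2\Big)+\alpha\big\|\tfrac12N_{J-1}+\tau t\big\|^2.
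\end{align*}

We claim that $\Omega$ is negative definite in $(t,N_0,\dots,N_{J-1})$ for a suitable $\alpha$. It is strictly concave in the $N_j$ because $\alpha<2$. Its maximum over them is $\Lambda\|t\|^2$, where
\[
\Lambda=m_J(1+\tau)-\frac12\sum_{j=0}^{J-1}\frac{j+1}{4^j}-\alpha+\frac12\sum_{j=0}^{J-2}\frac{j^2}{4^j}+\tau^2\Big(\alpha+\frac{(2J-2+\alpha)^2}{2-\alpha}\Big).
\]
For $J=1$ and $J=2$, the choice $\alpha=1$ gives $\Lambda=-1$ and $\Lambda=-\frac12$, respectively. For $J\ge3$, take $\alpha=\frac32$ and use
\[
\frac12\sum_{j=0}^{J-1}\frac{j+1}{4^j}=\frac{8-(6J+8)\tau^2}9,\qquad\frac12\sum_{j=0}^{J-2}\frac{j^2}{4^j}=\frac{10-(72J^2-96J+64)\tau^2}{27}.
\]
Since $J\tau\le\frac38$, we get
\[
\Lambda=-\frac1{54}-2J\tau+\tau^2\Big(\frac{16}3J^2-\frac{16}9J-\frac{40}{27}\Big)\le-\frac1{54},
\]
which proves the claim.

Next, $x_{j+1}-x_0=N_j-\xi$ and $\pi_0=\Delta_0-(x_1-x_0)$. Together with \eqref{eq:geo}, these show that
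\[
\cD^2=O\Big(\|t\|^2+\sum_{j<J}\big(\|N_j\|^2+\|P^\perp\Delta_j\|^2\big)+\|\xi\|^2\Big).
\]
So the right-hand side of \eqref{eq:What} is at most $-\delta'\cD^2+O(\|\xi\|^2)$ for some $\delta'>0$.

Finally, with $\omega=(1-\theta)/(J+1-\theta)$,
\[
\tfrac{1-\theta}2\|X_j+r_j\|^2+\tfrac J2\|X_j\|^2=\tfrac{J+1-\theta}2\|X_j+\omega r_j\|^2+\tfrac{J\omega}2\|r_j\|^2.
\]
On the left-hand side of \eqref{eq:What}, replace $p_j=X_j+r_j-\xi$ by $X_j+r_j$, and $\ip\xi{X_0}$ by $\ip\xi U$. This changes it by $O(\|\xi\|\cD)$. Young's inequality and division by $J+1-\theta$ give \eqref{eq:fejer}.

\medskip\noindent\emph{Case 2: $\|\Gamma\|=\kappa\le\kappa_0$.}
Take $\omega=1$. We have $x_{j+1}-x_j=\Delta_j-\pi_j$ and $\|\pi_{j+1}\|=\|y_{j+1}-y_j\|\le\|\Delta_j\|$. Also, $r_0=-P\Delta_0-\Gamma(x_1-x_0)-P\pi_0$. Hence $\cD^2=O(\|\pi_0\|^2+\sum_{j<J}\|\Delta_j\|^2)$. Summing \eqref{eq:DR} and using \eqref{eq:chi}, we find
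\begin{multline*}
\tfrac12\|Z_J\|^2+\tfrac14\|\pi_J\|^2\le\tfrac12\|Z_0\|^2+\tfrac14\|\pi_0\|^2-\tfrac14\Big(\|\pi_0\|^2+\sum_{j<J}\|\Delta_j\|^2\Big)\\
-\sum_{j<J}\ip{X_{j+1}}{\xi+\Gamma(x_{j+1}-x_0)}.
\end{multline*}
Since $X_{j+1}=U+O(\cD)$, the last sum equals $J\ip\xi U+O(\|\xi\|\cD+\kappa\|U\|\cD+\kappa\cD^2)$. Write $\|Z_j\|^2=\|p_j\|^2+\|P^\perp Z_j\|^2$ and replace $p_j$ by $X_j+r_j$ as before. For small $\kappa_0$, Young's inequality gives \eqref{eq:fejer}. \qed

\subsection{Proof of Lemma~\ref{lem:eb}}
The \emph{pattern} of $d=(\h d,\sqrt\sigma v)$ records the signs of the entries of $\h d$ and the bounds of $Q$ that are active at $v$. The closure of the set of points with a given pattern is a polyhedron. At each point of this polyhedron, $\partial G_\mu$ contains $\partial G_\mu(d)$. There are finitely many such polyhedra, and each one either meets $V$ or has positive distance from $V$. Choose $\delta_0$ below all these positive distances. Then the hypothesis on $y$ implies that $y\in\partial G_\mu(x)$ for some $x\in V$.

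If $P\tilde y=Py$, then $G_\mu^*(\tilde y)\ge\ip yx-G_\mu(x)=G_\mu^*(y)$, with equality if and only if $\tilde y\in\partial G_\mu(x)$. Write $\tilde y=(y_1,y_2/\sqrt\sigma)$. Then the set $\{\tilde y\in\partial G_\mu(x):P\tilde y=Py\}$ corresponds exactly to the solution set of
\[
\min_{y_1,y_2}\ \max_{v\in Q}\ip{y_2}v\qquad\text{s.t.}\quad\nabla^Ty_1+B^Ty_2=K^Ty,\quad\|y_1\|_\infty\le\mu.
\]
For $L_1/L_2$-uncon, $y_2$ is absent and the cost is zero. The same description holds for $(x',y',\mu')$.

After adding epigraph variables, this is a linear program whose cost and matrices do not depend on $\sigma$. The quantities $K^Ty$ and $\mu$ enter only its right-hand side. Now apply Lemma~\ref{lem:MS}. We have $\|K^T(y-y')\|\le\|K\|\,\|P(y-y')\|$ and $\|K\|^2\le8+\sigma\|B\|^2$, and dividing $y_2$ by $\sqrt\sigma\ge1$ does not increase distances. The assertion follows. \qed

\subsection{Proof of Lemma~\ref{lem:sub}}
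The first bound follows from $x^k-\hat x^k=\bar x^k-\hat x^k-\omega r^k$, the fact that $u(\cdot)$ is affine, and $\|\h h^k-\nabla u^k\|\le s_k$. The function $\frac\lambda2\|Au-f\|^2-q(Ku)$ is nonnegative and vanishes at $u(x)$, so $K^Tq'(x)=\lambda A^T(Au(x)-f)$. By \eqref{eq:dF} and the definition of $\cS^k$, we get $\rho K^T\xi^k\in\partial F(\hat u^k)$. Since $\|\xi^k\|\le\sqrt2\,\eta_k/T$, the second bound follows. \qed

\subsection{Proof of Lemma~\ref{lem:desc}}
We write $C_J$ for constants depending only on $J$. Constants written as $C$ or $O(\cdot)$ may also depend on the model and on $\sigma,T,\ell,\epsilon$, but not on $\rho$, $k$, or $u^0$.

Set $T=C_*H^2$, where $C_*\ge\max\{1,4C_0/\nu\}$ depends only on $J$ and is fixed in Step 5. For the constrained models, \eqref{eq:Gamma} gives $\kappa\le8/\sigma$, while $T$ grows at most linearly in $\sigma$ by Lemma~\ref{lem:eb}. We can thus choose $\sigma_0$ so that $\kappa\le\kappa_0$ and $C_0\kappa^2T\le\nu/4$ for all $\sigma\ge\sigma_0$. For all three models, we then have
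\begin{equation}\label{eq:T}
\nu T-C_0-C_0\kappa^2T^2\ge\nu T/2.
\end{equation}
With $\sigma$ and $T$ fixed, $\rho$ is taken sufficiently large below. We will use the following property of soft thresholding:
\begin{equation}\label{eq:thr}
\|\prox_{G_\mu/\rho}(z)-\prox_{G_{\mu'}/\rho}(z')\|\le\|z-z'\|+\sqrt{2mn}\,|\mu-\mu'|/\rho\qquad(\mu,\mu'\ge0).
\end{equation}

\medskip\noindent\emph{Proof of (a).}
We have $d^0=x^0$, $y^0=0$, and $\prox_{G_0/\rho}(x^0)=x^0$. Moreover, $q(x^0)\le\ell$ implies $\|q'(x^0)\|\le C$. By \eqref{eq:red}, \eqref{eq:thr}, and induction on $j$, the vectors $x_j-x^0$, $d_j-x^0$, and $y_j$ are $O(1/\rho)$ during the first outer iteration. By \eqref{eq:h}, $\h h^1-Ex^1=-\h b_2^1=O(1/\rho)$. Hence $r^1$, $\pi^1$, and $\bar x^1-x^0$ are $O(1/\rho)$, and $s_1=O(\rho^{-3/4})$.

By the definition of $\hat x^1$,
\begin{equation}\label{eq:init}
\Phi(\hat x^1)+\frac\rho{2T}\|\hat x^1-\bar x^1\|^2\le\Phi(x^0)+C/\rho.
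\end{equation}
This first gives $\hat x^1-x^0=O(\rho^{-1/2})$, so $\|E\hat x^1\|\ge\epsilon/2$. The Lipschitz continuity of $R$ and the convexity of $q$ then give $\Phi(x^0)-\Phi(\hat x^1)\le C\|\hat x^1-x^0\|$. Inserting this into \eqref{eq:init}, we get $\hat x^1-x^0=O(1/\rho)$, and therefore $P\hat y^1=\xi^1-\gamma(\hat x^1)/\rho=O(1/\rho)$.

Lemma~\ref{lem:eb}, applied to $\rho y^1\in\partial G_{\mu(\h h^0)}(d^1)$ and $\rho\hat y^1$, provides an element of $\cS^1$ of size $O(1/\rho)$. Since $P^\perp z^1=O(1/\rho)$, we get $P^\perp(z^1-\hat y^1)=O(1/\rho)$. Thus $\eta_1=O(\rho^{-3/4})$, and (a) follows from \eqref{eq:init} and $\Phi(x^0)\le F(u^0)$.

\medskip\noindent\emph{Proof of (b).}
We drop the index $k$ from $\eta_k,\xi^k,\hat x^k,\hat y^k,\hat\mu_k$. The notation $a\approx b$ means $\|a-b\|\le C\rho^{-1/4}\eta$. Since $\cM_k\le\ell+1$, we have $\eta=O(\rho^{-1/2})$. Each point at which we use the Lipschitz continuity of $\mu$ or $w$ will be within $O(\rho^{-1/2})$ of $\h h^k$, and hence of norm at least $\epsilon/2$.

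\smallskip\noindent\emph{Step 1: comparison with the frozen scheme.}
Run \eqref{eq:frozen} from $(x^k,z^k)$ with $g=G_{\hat\mu}/\rho$ and $\zeta=\gamma(\hat x)/\rho$, and mark its iterates by tildes. Note that $\hat y\in\partial g(\hat x)$ and $\zeta+P\hat y=\xi$. The frozen iterates are Lipschitz functions of $(x_0,z_0,\zeta)$ with constant $C_J$, and they are stationary for the input $(\hat x,\hat x+\hat y,\zeta-\xi)$. Furthermore,
\[
z^k-\hat x-\hat y=(x^k-\hat x)+r^k-\xi+\frac{\gamma(\hat x)-\gamma(x^k)}\rho+P^\perp(z^k-\hat y)=O(\eta).
\]
Therefore,
\begin{equation}\label{eq:size}
\|\tilde x_j-\hat x\|+\|\tilde z_j-\hat x-\hat y\|+\cD\le C\eta\qquad(0\le j\le J).
\end{equation}

The actual scheme \eqref{eq:red} differs from the frozen one in two ways. First, it uses $\mu(\h h^{k-1})$ for $d_0$ and $\mu(\h h^k)$ for the later $d_j$, in place of $\hat\mu$. By the definition of $s_k$, both $\mu(\h h^{k-1})/\rho$ and $\mu(\h h^k)/\rho$ are $\approx\hat\mu/\rho$. Second, by \eqref{eq:h}, its $x$-equation has the additional term
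\[
PE^T(\h h^k-Ex^k)-\tfrac1\rho PE^T\big(\psi(Ex^k,\h h^k)-w(E\hat x)\big)-\tfrac1\rho\big(q'(x_{j+1})-q'(\hat x)\big).
\]
By \eqref{eq:psi} and \eqref{eq:size}, this term has norm at most $C\rho^{-1/4}\eta+C\|x_{j+1}-\tilde x_{j+1}\|/\rho$. Using \eqref{eq:thr} and induction on $j$, we conclude that $x_j\approx\tilde x_j$, $z_j\approx\tilde z_j$, and $d_j\approx\tilde d_j$. In particular,
\begin{equation}\label{eq:close}
(r^k,\pi^k)\approx(\tilde r_0,\tilde\pi_0),\qquad(x^{k+1},z^{k+1},r^{k+1},\pi^{k+1})\approx(\tilde x_J,\tilde z_J,\tilde r_J,\tilde\pi_J),
\end{equation}
and so
\begin{equation}\label{eq:move}
\|x^{k+1}-x^k\|+\|z^{k+1}-z^k\|+\|\bar x^{k+1}-\bar x^k\|\le C_J\cD+C\rho^{-1/4}\eta\le C\eta.
\end{equation}

\smallskip\noindent\emph{Step 2: the $\h h$-update.}
We have $\h b_2^k=O(1/\rho)$, so \eqref{eq:h} gives $\|\h h^{k+1}\|\ge\frac12\|Ex^{k+1}\|$ and then $\h b_2^{k+1}=O(1/\rho)$. Hence $\h h^{k+1}-Ex^{k+1}=\h b_2^k-\h b_2^{k+1}$ is small, and \eqref{eq:psi} yields
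\[
\rho\|\h h^{k+1}-Ex^{k+1}\|\le C\big(\|\h h^k-Ex^k\|+\|x^{k+1}-x^k\|+\|\h h^{k+1}-Ex^{k+1}\|\big).
\]
Thus $\|\h h^{k+1}-Ex^{k+1}\|\le C\eta/\rho$. As $|\mu(\h h^k)-\mu(Ex^{k+1})|\le C\eta$, we get $s_{k+1}\le C\rho^{-3/4}\eta$.

\smallskip\noindent\emph{Step 3: the error bound.}
We have $\dist(\tilde d_0,V)\le\|\tilde\pi_0\|\le\cD<\delta_0$. Also,
\[
P(\tilde y_0-\hat y)=\tilde r_0+P\tilde\pi_0-\xi,\qquad P^\perp(z^k-\tilde y_0)=-P^\perp\tilde\pi_0.
\]
Lemma~\ref{lem:eb}, applied to $\rho\tilde y_0$ and $\rho\hat y$, gives an element of $\cS^k$ within $H(2\cD+\|\xi\|)$ of $\tilde y_0$. By the choice of $\hat y$,
\begin{equation}\label{eq:perp}
\|P^\perp(z^k-\hat y)\|\le3H(\cD+\|\xi\|).
\end{equation}
Insert this and \eqref{eq:close} into the definition of $\eta$, and absorb the resulting term $C\rho^{-1/2}\eta^2$. We obtain
\begin{equation}\label{eq:eta}
\eta^2\le C\big(\cD^2+\|\xi\|^2+s_k^2\big).
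\end{equation}

\smallskip\noindent\emph{Step 4: moving the comparison point.}
By the definition of $\hat x^{k+1}$,
\begin{equation}\label{eq:env}
\Phi(\hat x^{k+1})+\frac\rho{2T}\|\bar x^{k+1}-\hat x^{k+1}\|^2\le\Phi(\hat x)+\frac\rho{2T}\|\bar x^{k+1}-\hat x\|^2.
\end{equation}
The right-hand side is at most $C$. Hence $\hat x^{k+1}-\hat x=O(\rho^{-1/2})$, and $\cM_{k+1}$ is defined.

Recall that $\rho\xi=\gamma(\hat x)+\rho P\hat y$, and likewise at $k+1$. The maps $\gamma$ and $\mu$ are Lipschitz at the points involved, $\partial\|\cdot\|_1$ is monotone and bounded, and $\partial\Pi_Q$ is monotone. Therefore,
\[
\rho\ip{\xi^{k+1}-\xi}{\hat x^{k+1}-\hat x}\ge-C\|\hat x^{k+1}-\hat x\|^2.
\]
Since $\bar x^{k+1}-\bar x^k=(\hat x^{k+1}-\hat x)+T(\xi^{k+1}-\xi)$, it follows that
\[
\tfrac12\|\hat x^{k+1}-\hat x\|^2+T^2\|\xi^{k+1}-\xi\|^2\le\|\bar x^{k+1}-\bar x^k\|^2.
\]
With \eqref{eq:move}, this proves \eqref{eq:steps}. It also shows that
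\[
\|P(\hat y^{k+1}-\hat y)\|+|\hat\mu_{k+1}-\hat\mu|/\rho\le C_J\cD/T+C\rho^{-1/4}\eta.
\]
By Lemma~\ref{lem:eb}, some element of $\cS^{k+1}$ lies within $C_JH\cD/T+C\rho^{-1/4}\eta$ of $\hat y$. On the other hand, \eqref{eq:move} and \eqref{eq:perp} give $\|P^\perp(z^{k+1}-\hat y)\|\le C_JH(\cD+\|\xi\|)+C\rho^{-1/4}\eta$. Consequently,
\begin{equation}\label{eq:switch}
\|P^\perp(z^{k+1}-\hat y^{k+1})\|^2\le\|P^\perp(z^{k+1}-\hat y)\|^2+\frac{C_JH^2}T\big(\cD^2+\|\xi\|^2\big)+C\rho^{-1/4}\eta^2.
\end{equation}

\smallskip\noindent\emph{Step 5: descent.}
Let $W_0,W_J,U$ be the quantities of Lemma~\ref{lem:fejer} for the frozen scheme of Step 1. By \eqref{eq:size} and \eqref{eq:close},
\[
U\approx T\xi,\qquad W_0\le\eta^2-s_k^2+C\rho^{-1/4}\eta^2.
\]
By \eqref{eq:close}, Step 2, \eqref{eq:env}, and \eqref{eq:switch},
\[
\frac T\rho\big(\cM_{k+1}-\Phi(\hat x)\big)\le W_J+\frac{C_J}{C_*}\big(\cD^2+\|\xi\|^2\big)+C\rho^{-1/4}\eta^2.
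\]
This $C_J$ does not depend on $C_*$, so we may fix $C_*$ with $C_J/C_*\le\min\{\delta/2,\nu/4\}$. Combining these estimates with \eqref{eq:fejer} and \eqref{eq:T}, we arrive at
\[
\frac T\rho(\cM_{k+1}-\cM_k)\le-\frac\delta2\cD^2-\frac{\nu T}4\|\xi\|^2-s_k^2+C\rho^{-1/4}\eta^2.
\]
By \eqref{eq:eta}, for large $\rho$ the right-hand side is at most a fixed negative multiple of $\eta^2$. This proves \eqref{eq:desc}. \qed

\end{document}
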